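# Outcomes as covariates: the efficiency bound in split-plot designs

Claude

*Autonomous unpublished manuscript*

## Abstract

A split-plot design randomizes one factor across whole plots and a second factor across the subplots within each whole plot. Rerandomization, regression and projection improve the precision of such experiments by correcting for imbalance in baseline covariates. The existing theory leaves open whether these methods become efficient once the covariates are used as well as possible. We show that in general they do not. When a whole plot has at least three subplots, the observed outcomes of some subplots are valid covariates for comparing the others. We propose a least squares adjustment that uses them and is asymptotically at least as precise as the existing regression and projection estimators. For whole plots of bounded size, we derive the design-based local minimax bound over all estimators and attain it by a ridge version of the adjustment. Covariate adjustment reaches the bound if and only if the other outcomes in a whole plot do not help to predict the difference between two of its subplots. The relative loss can be arbitrarily large. In symmetric layouts, the efficient variance replaces the arithmetic mean of the eigenvalues of the within-whole-plot covariance by their harmonic mean.

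## 1 Introduction

Split-plot designs are used when one factor can only be applied to groups of units, the *whole plots*, while another can vary across the units within a group, the *subplots*. Zhao et al. (2018), Mukerjee and Dasgupta (2022) and Zhao and Ding (2022) developed their design-based theory, in which the assignment is the only source of randomness.

Shi, Zhao and Liu (2022) added rerandomization (Morgan and Rubin, 2012) to this theory. They found that the regression adjustment of Lin (2013) can lose efficiency when covariates vary within whole plots, and proposed a *projection estimator* that cannot. It subtracts from an unadjusted estimator the best linear predictor of its error given contrasts of covariate means. The subtraction is valid because these contrasts are centered at zero whatever the potential outcomes are. This raises a question: what else can one project on, and how small can the variance become?

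For independent units, functions of the covariates suffice. The efficient estimator subtracts the conditional means of the outcomes given the covariates (Godambe and Joshi, 1965; Hahn, 1998). The same benchmark limits the optimal linear covariate adjustments available for general designs (Middleton, 2018; Chang, 2023). Block-specific coefficients can do better when all blocks are large (Liu, Ren and Yang, 2021), but they cannot be estimated consistently in small whole plots.

In this paper, we show that the benchmark is not the efficiency bound for split-plot designs, and we find the bound. We first enlarge the covariate contrasts to a class of *swap statistics*, which may involve outcomes, and show that regression on them cannot harm asymptotically. We then prove a lower bound for all estimators, under every rerandomization whose acceptance probability is not exponentially small, and construct an estimator that attains it. Finally, we determine when covariate adjustment is efficient and quantify its loss otherwise.

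The use of other units' outcomes has a long history. Papadakis (1937) and Bartlett (1978) adjusted field trials by the residuals of neighboring plots. Mickey (1959), Wu and Gagnon-Bartsch (2018) and Abadie et al. (2025) obtained unbiased adjustments by leaving units out. Spiess (2025) showed that all unbiased estimators under complete randomization have a leave-two-out form. Our swap statistics and Lemma S1 are his construction applied within whole plots.

Three lines of work are closest on efficiency. Mukerjee and Sengupta (1989) found the best linear design-unbiased estimator of a survey total under a known correlated model. Park and Kang (2021) showed that a linear adjustment by the residuals of peers can improve augmented weighting in multilevel observational studies. Robins, Rotnitzky and Zhao (1994) described efficient estimation with missing data as a projection on all mean-zero augmentations, which suggests the form of our bound. Our contributions are the finite-population minimax theorem, an estimator that attains the bound without an outcome model, and the criterion and bounds for the gain. Our bound is specific to the population at hand, unlike the global minimax risk studied by Sudijono, Dobriban and Tchetgen Tchetgen (2026).

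Throughout, $\mathcal I(\cdot)$ is an indicator, $1_M$ is a vector of ones, $\circ$ is the entrywise product, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Matrix inequalities refer to the positive semi-definite order, and $\rightsquigarrow$ is convergence in distribution. The constant $C$ may change between lines. One symmetric distribution is *more peaked* than another if it gives at least as much probability to every symmetric convex set. All proofs are in the supplementary material.

## 2 Review of the split-plot design

We use the setting of Shi, Zhao and Liu (2022). Whole plot $w=1,\ldots,W$ has $M_w$ subplots. Let $\bar M$ be the average size and $\alpha_w=M_w/\bar M$. The assignment has two independent stages.

1. A simple random sample of $W_1$ whole plots receives level $A_w=1$ of factor A, and the other $W_0$ receive level 0. Let $p_a=W_a/W$.
2. Independently across whole plots, $M_{w1}\ge1$ randomly chosen subplots receive level $B_{ws}=1$ of factor B, and the other $M_{w0}\ge1$ receive level 0. Let $B_w=(B_{ws})_s$ and $q_w=M_{w1}/M_w$.

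Subplot $ws$ has fixed potential outcomes $Y_{ws}(ab)$. This notation assumes that its outcome is unaffected by the levels of B given to other subplots. Let $\bar Y$ collect the four population means in lexicographical order. The main effects and interaction are $\tau=(\tau_{\rm A},\tau_{\rm B},\tau_{\rm AB})^{\sf T}=G\bar Y$, where $G$ has rows $(-1,-1,1,1)/2$, $(-1,1,-1,1)/2$ and $(1,-1,-1,1)$. Write $G=(G_0,G_1)$ in $3\times2$ blocks.

If $A_w=a$, we observe $Y_w(a,B_w)=(Y_{ws}(aB_{ws}))_s$. Define

$$T_w(a)=\Big(\alpha_wM_{wb}^{-1}\sum_{s:B_{ws}=b}Y_{ws}(ab)\Big)_{b=0,1},\qquad \mu_w(a)=ET_w(a),\qquad e_w(a)=T_w(a)-\mu_w(a).$$

For any functions $F_w(a)$ of $B_w$, write

$$\langle F\rangle_a=W_a^{-1}\sum_{w:A_w=a}F_w(a),\qquad \bar EF(a)=W^{-1}\sum_wEF_w(a).$$

The Horvitz–Thompson estimator is $\hat\tau_{\rm ht}=\sum_aG_a\langle T\rangle_a$, and $\tau=\sum_aG_a\bar ET(a)$.

Let $S(\cdot,\cdot)$ denote the covariance over whole plots with divisor $W$, and abbreviate $S(x,x)$ to $S(x)$. Put $h_0=(p_1/p_0)^{1/2}$, $h_1=-(p_0/p_1)^{1/2}$, and

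$$\mathcal C(F,F')=S\Big(\sum_ah_aEF_w(a),\sum_ah_aEF'_w(a)\Big)+\sum_a\frac1{p_aW}\sum_w{\rm cov}\{F_w(a),F'_w(a)\}.\tag{1}$$

The two terms come from the two stages. The following lemma is a variant of the central limit theorem of Zhao and Ding (2022).

**Lemma 1.** *Suppose that $p_1$ has a limit in $(0,1)$, the vectors $F_w(a)$ have a fixed dimension, $\bar E\|F(a)\|^4=o(W)$, and $\mathcal C(F,F)\to\Sigma$. Then $\sqrt W\sum_a\{\langle F\rangle_a-\bar EF(a)\}\rightsquigarrow\mathcal N(0,\Sigma)$.*

Let $v_{ws}$ be baseline covariates, with population mean $\bar v$ and whole-plot mean $\bar v_w$. Let $\hat v_w(b)$ be their mean over the subplots of whole plot $w$ with $B_{ws}=b$. The *baseline record* of the whole plot is $X_w=(M_{w0},M_{w1},v_{w1},\ldots,v_{wM_w})$. Let $R^0_w$ stack

$$\alpha_w-1,\qquad \alpha_w\bar v_w-\bar v,\qquad \alpha_w\{\hat v_w(b)-\bar v_w\}\quad(b=0,1).$$

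For $*={\rm ht},{\rm haj}$, let $\hat\tau_{*,x}$ be the Horvitz–Thompson or Hajek estimator applied to design covariates $x_{ws}$, which are fixed linear functions of $v_{ws}$. Rerandomization accepts an assignment on the event

$$\mathcal M_*=\{W\hat\tau_{*,x}^{\sf T}\Sigma_{*,xx}^{-1}\hat\tau_{*,x}\le d\}.$$

Here $d>0$ is fixed, and $\Sigma_{*,xx}$ is the exact or asymptotic covariance of $\sqrt W\hat\tau_{*,x}$, assumed to have an invertible limit. Our results also hold without rerandomization, in which case this assumption is unnecessary.

The errors of the Horvitz–Thompson estimators of $\bar v$ and of the constant 1 are linear in $\langle R^0\rangle_0$ and $\langle R^0\rangle_1$. Hence so is $\hat\tau_{*,x}$, up to $o_P(W^{-1/2})$. For the same reason, the Hajek, regression-adjusted and projection estimators of Shi, Zhao and Liu (2022) all have the form

$$\hat\tau_{\rm ht}-\sum_a\Theta_a\langle R^0\rangle_a+o_P(W^{-1/2})\tag{2}$$

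for fixed matrices $\Theta_a$, whenever their fitted coefficients converge in probability.

## 3 Regression adjustment with swap statistics

### 3.1 Swap statistics

The subscript $-st$ deletes entries $s$ and $t$ of a vector.

**Definition 1.** *A swap statistic is a quantity of the form*

$$U_w(a)=\sum_{s<t}(B_{ws}-B_{wt})\,f_{st}\{X_w,B_{w,-st},Y_{w,-st}(a,B_w)\},$$

*where the functions $f_{st}$ may depend on $a$.*

Exchanging $B_{ws}$ and $B_{wt}$ preserves the distribution of $B_w$ and the arguments of $f_{st}$, but reverses the sign of $B_{ws}-B_{wt}$. Therefore $EU_w(a)=0$ for all potential outcomes.

For any numbers $u_s$,

$$\sum_s(B_{ws}-q_w)u_s=M_w^{-1}\sum_{s<t}(B_{ws}-B_{wt})(u_s-u_t).\tag{3}$$

Thus $\hat v_w(b)-\bar v_w$ is a swap statistic. For examples that use outcomes, let $L_w$ be an $M_w\times M_w$ matrix determined by $X_w$, with zero diagonal and zero column sums. The $k$th entry of $B_w^{\sf T}L_w$ is a combination of differences $B_{ws}-B_{wt}$ with $s,t\neq k$. Hence

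$$B_w^{\sf T}L_wY_w(a,B_w)\qquad\text{and}\qquad B_w^{\sf T}L_wB_w\tag{4}$$

are swap statistics. The first measures imbalance in a covariate built from the other subplots' outcomes. The second allows the regression to remove the effect of B from those outcomes.

### 3.2 Asymptotic distribution

Choose a vector $c_w$ of functions of $X_w$ and a vector $U_w(a)$ of swap statistics. Let $R_w(a)$ stack $c_w-\bar c$ and $U_w(a)$, where $\bar c=W^{-1}\sum_wc_w$. For each $a$, regress $T_w(a)$ on an intercept and $R_w(a)$ over the whole plots with $A_w=a$.

Let $\hat Q_a$ and $\hat Q_{aT}$ be the sample covariances, with divisor $W_a$, of $R_w(a)$ with itself and with $T_w(a)$. The slope matrix is $\hat\Gamma_a=\hat Q_a^{-1}\hat Q_{aT}$. With residual vectors $\hat\epsilon_w$, define

$$\hat\tau_{\rm S}=\sum_aG_a\big(\langle T\rangle_a-\hat\Gamma_a^{\sf T}\langle R\rangle_a\big),\qquad \hat\Sigma_{\rm S}=\sum_ap_a^{-1}G_a\langle\hat\epsilon\hat\epsilon^{\sf T}\rangle_aG_a^{\sf T}.\tag{5}$$

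So $\hat\tau_{\rm S}$ is $G$ times the four fitted intercepts. The population counterparts are $Q_a=\bar E\{R(a)R(a)^{\sf T}\}$, $Q_{aT}=\bar E\{R(a)T(a)^{\sf T}\}$ and $\Gamma_a=Q_a^{-1}Q_{aT}$.

**Condition 1.** The dimension of $R_w(a)$ is fixed. As $W\to\infty$, for $a=0,1$:

- (i) $p_a$ has a limit in $(0,1)$, and $\bar E\|T(a)\|^4+\bar E\|R(a)\|^4=o(W)$;
- (ii) the mean and covariance over whole plots of $(\mu_w(0),\mu_w(1),c_w)$ converge, as does $W^{-1}\sum_w{\rm cov}\{(T_w(a),U_w(a))\}$, and the limit of $Q_a$ is invertible;
- (iii) $\bar v$ converges, and $R_w^0$ equals a convergent matrix, common to all $w$, times $R_w(a)$.

Part (iii) asks that the regressors span the usual covariate terms. Redundant terms may be dropped.

**Theorem 1.** *Assume Condition 1. Let $F_w(a)=G_a\{T_w(a)-\Gamma_a^{\sf T}R_w(a)\}$, $\Sigma_{\rm S}=\lim\mathcal C(F,F)$ and $\Delta=\lim S\{\sum_aEF_w(a)\}\geq0$. For $*={\rm ht},{\rm haj}$, conditionally on $\mathcal M_*$:*

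- *(i) $\sqrt W(\hat\tau_{\rm S}-\tau)\rightsquigarrow\mathcal N(0,\Sigma_{\rm S})$ and $\hat\Sigma_{\rm S}=\Sigma_{\rm S}+\Delta+o_P(1)$;*
- *(ii) if $\hat\tau=\hat\tau_{\rm ht}-\sum_a\Theta_a\langle R\rangle_a+o_P(W^{-1/2})$ for fixed $\Theta_a$, then $\sqrt W(\hat\tau-\tau)$ converges to the convolution of $\mathcal N(0,\Sigma_{\rm S})$ and a symmetric distribution. In particular, $\hat\tau_{\rm S}$ is asymptotically more peaked than every estimator of the form (2).*

Theorem 1 justifies the usual Wald inference and shows that adding swap statistics cannot harm asymptotically. Even with covariate regressors alone, it removes the need to choose between regression and projection. The optimality result of Shi, Zhao and Liu (2022, Corollary 5) requires negligible covariate variation within whole plots. We avoid that requirement because the between and within parts of a covariate receive separate coefficients, as in the classical analysis of covariance for split plots (Federer and Meredith, 1992).

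## 4 Efficiency bound under rerandomization

### 4.1 Lower bound

Let $Y_w$ be the array of all potential outcomes in whole plot $w$, and let $P_W$ be the empirical distribution of $(X_w,Y_w)$. Call $(M_{w0},M_{w1})$ the *layout* of the whole plot.

**Condition 2.** The sizes $M_w$ are bounded, the number of covariates is fixed, and all covariates and potential outcomes lie in $[-1,1]$. As $W\to\infty$, $p_1$ has a limit in $(0,1)$ and $P_W$ converges weakly to a distribution $P$.

The whole plots need not be sampled from $P$, and $P$ may be singular, as it is under constant treatment effects.

Let $(X,Y)\sim P$. Given $(X,Y)$, let $B$ be uniform over the assignments with layout $(M_0,M_1)$. Define $T(a)$, $\mu(a)$ and $e(a)$ as before, with $\alpha=M/E(M)$, and use the limiting values of $p_a$ and $h_a$. Put

$$\xi=\sum_ah_aG_a\mu(a),\qquad \Sigma_{\rm b}=E\{{\rm cov}(\xi\mid X)\}.$$

Let $\mathcal S_a$ be the $L^2$ closure of the swap statistics at level $a$ with bounded measurable $f_{st}$. Let $\Pi_a$ be the orthogonal projection on $\mathcal S_a$, applied to each coordinate. Define

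$$\begin{aligned}
\Sigma_{\rm cov}&=\Sigma_{\rm b}+\sum_ap_a^{-1}G_a\,{\rm cov}[e(a)-E\{e(a)\mid X,B\}]\,G_a^{\sf T},\\
\Sigma_{\rm eff}&=\Sigma_{\rm b}+\sum_ap_a^{-1}G_a\,{\rm cov}\{e(a)-\Pi_ae(a)\}\,G_a^{\sf T}.
\end{aligned}$$

The matrix $\Sigma_{\rm cov}$ corresponds to adjustment by the true conditional means given all covariates of the whole plot. Conditional means are the best predictors, so $\Sigma_{\rm S}\ge\Sigma_{\rm cov}$ whenever the regressors are fixed continuous functions of $(X_w,B_w)$. By (3), the entries of $E\{e(a)\mid X,B\}$ lie in $\mathcal S_a$. Hence $\Sigma_{\rm eff}\le\Sigma_{\rm cov}$.

**Theorem 2.** *Fix $P$, and fix proportions $p_a$ and baseline records that are compatible with Condition 2. Let $\mathcal M$ be any set of assignments determined by the baseline records, with $\log{\rm pr}(\mathcal M)=o(W)$. For every $l\in\mathbb R^3$ and every sequence of estimators $\hat\tau_l$, there are potential outcomes satisfying Condition 2 with limit $P$ such that*

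$$\liminf_{W\to\infty}W\,E\{(\hat\tau_l-l^{\sf T}\tau)^2\mid\mathcal M\}\ge l^{\sf T}\Sigma_{\rm eff}\,l.$$

The estimator may be biased or nonlinear, and may be constructed with knowledge of $P$. The balance criterion is arbitrary. Armstrong (2022) proved a related invariance of the efficiency bound across designs for independently sampled units.

The improvement on $\Sigma_{\rm cov}$ comes from the absence of interference. To see this, allow each potential outcome to depend on the entire vector $B_w$, define $\tau$ as the mean of $\hat\tau_{\rm ht}$ without rerandomization, and regard $P$ as a distribution on these larger arrays.

**Corollary 1.** *If the potential outcomes in Theorem 2 may be chosen from this larger class, then the theorem holds with $\Sigma_{\rm cov}$ in place of $\Sigma_{\rm eff}$.*

### 4.2 Attainment of the bound

We use two infinite lists of regressors. The first consists of the products of a layout indicator and a monomial in the covariates of the whole plot. The second consists of the products of a layout indicator, a difference $B_{ws}-B_{wt}$, and a monomial in the covariates, $B_{w,-st}$ and $Y_{w,-st}(a,B_w)$. Constant monomials are included.

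Fix an order for each list and divide its $k$th member by $k$. Let $c_w$ and $U_w(a)$ contain the first $K$ members of the two lists. Define $\hat\tau_{\rm E}$ and $\hat\Sigma_{\rm E}$ by (5), using the ridge slopes $\hat\Gamma_a=(\hat Q_a+\lambda I)^{-1}\hat Q_{aT}$.

**Theorem 3.** *Assume Condition 2, and let $K\to\infty$, $\lambda\to0$ and $\lambda^3W\to\infty$. For $*={\rm ht},{\rm haj}$ and every $l\in\mathbb R^3$,*

$$\limsup_{W\to\infty}W\,E[\{l^{\sf T}(\hat\tau_{\rm E}-\tau)\}^2\mid\mathcal M_*]\le l^{\sf T}\Sigma_{\rm eff}\,l.$$

*Moreover, every subsequence has a further subsequence along which, conditionally on $\mathcal M_*$,*

$$\sqrt W(\hat\tau_{\rm E}-\tau)\rightsquigarrow\mathcal N(0,\Sigma),\qquad\hat\Sigma_{\rm E}=\Sigma+\Delta+o_P(1),$$

*where $\Sigma\le\Sigma_{\rm eff}$ and $0\le\Delta\le E[{\rm cov}\{\sum_aG_a\mu(a)\mid X\}]$.*

Together, Theorems 2 and 3 show that $l^{\sf T}\Sigma_{\rm eff}\,l$ is the exact minimax asymptotic risk over population sequences with limit $P$. One estimator attains it for all $P$ and $l$. The statement allows $\Sigma\neq\Sigma_{\rm eff}$ because a particular sequence can have learnable structure that disappears in the weak limit.

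### 4.3 Relative efficiency of covariate adjustment

Fix $l$ and $a$, and write $(g_0,g_1)=l^{\sf T}G_a$. Level $a$ contributes $V_{\rm cov}/p_a$ to $l^{\sf T}\Sigma_{\rm cov}\,l$ and $V_{\rm eff}/p_a$ to $l^{\sf T}\Sigma_{\rm eff}\,l$, where

$$V_{\rm cov}={\rm var}\big(l^{\sf T}G_a[e(a)-E\{e(a)\mid X,B\}]\big),\qquad V_{\rm eff}={\rm var}[l^{\sf T}G_a\{e(a)-\Pi_ae(a)\}].$$

Assume $V_{\rm cov}>0$. Let $u_s$ be $\alpha\{g_1Y_s(a1)/M_1-g_0Y_s(a0)/M_0\}$ minus its conditional mean given $X$. Define

$$\hat u_{st}=E\{u_s-u_t\mid X,B_{-st},Y_{-st}(a,B)\},\qquad \rho=\frac1{V_{\rm cov}}E\Big\{\frac1{2M}\sum_{s<t}(B_s-B_t)^2\hat u_{st}^2\Big\}.$$

Replacing $\hat u_{st}$ by $u_s-u_t$ in the last expression gives 1. Thus $\rho\in[0,1]$ is the fraction of the residual variation between differently treated subplots that the other subplots explain.

Say that B is *conditionally additive* at level $a$ if $Y_s(a1)-Y_s(a0)$ is almost surely a function of $X$ for every $s$. Let $\kappa$ be the maximum over layouts of $m(M+1-m)/M$, where $m=\min(M_0,M_1)$.

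**Theorem 4.** *We have $V_{\rm eff}=V_{\rm cov}$ if and only if $\rho=0$. Moreover,*

$$\frac{V_{\rm eff}}{V_{\rm cov}}\le\frac{\kappa(1-\rho)}{\rho+\kappa(1-\rho)}.$$

*If B is conditionally additive at level $a$, then $V_{\rm eff}/V_{\rm cov}\le1-\rho$.*

Covariate adjustment is therefore efficient when $M=2$. It is also efficient when the subplots' residual potential outcomes are exchangeable given $X$, as under the usual random intercept model.

At the other extreme, suppose that B is conditionally additive and $Y_s(a0)$ is linear in $v_s$, with an unknown intercept and slopes specific to each whole plot. If any $M-2$ subplots determine these coefficients, then $\rho=1$ and $V_{\rm eff}=0$.

Conditional additivity also gives a closed form. Let $\Omega$ be the conditional covariance matrix of $(Y_s(a0))_s$ given $X$, and put

$$H=I-M^{-1}1_M1_M^{\sf T},\qquad \omega=\alpha^2\Big(\frac{g_1}{M_1}-\frac{g_0}{M_0}\Big)^2\frac{M_0M_1}{M(M-1)}.$$

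**Corollary 2.** *Suppose that B is conditionally additive at level $a$ and $\Omega$ is almost surely invertible. Then*

$$V_{\rm eff}\le E\{\omega(1-M^{-1})^2\,1_M^{\sf T}(H\circ\Omega^{-1})^{-1}1_M\}\le E\{\omega\,{\rm tr}(H\Omega)\}=V_{\rm cov}.\tag{6}$$

*The first inequality is an equality if $(Y_s(a0))_s$ is elliptically distributed given $X$. The second is an equality if and only if, almost surely on $\{\omega>0\}$, all off-diagonal entries of $\Omega$ are equal.*

For $\tau_{\rm B}$ and $\tau_{\rm AB}$ we always have $\omega>0$. In this setting, any departure from equal covariances between subplots makes covariate adjustment inefficient for these effects.

## 5 Numerical examples

Consider constant treatment effects, a common layout with $M_0=M_1=M/2\geq2$, and bounded elliptical outcomes with a fixed $\Omega$. For $\tau_{\rm B}$ and $\tau_{\rm AB}$, the terms $\Sigma_{\rm b}$ and $\Delta$ then contribute nothing. Hence $V_{\rm eff}/V_{\rm cov}$ compares both the total asymptotic variances and the squared lengths of the confidence intervals.

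Suppose that $1_M$ is an eigenvector of $\Omega$ and that $\Omega^{-1}$ has a constant diagonal. Let $\sigma_1^2,\ldots,\sigma_{M-1}^2$ be the other eigenvalues. Then $(H\circ\Omega^{-1})1_M=M^{-1}(\sum_j\sigma_j^{-2})1_M$, and (6) gives

$$\frac{V_{\rm eff}}{V_{\rm cov}}=\frac{(M-1)^2}{(\sum_j\sigma_j^{2})(\sum_j\sigma_j^{-2})}.\tag{7}$$

This is the harmonic mean of the eigenvalues divided by their arithmetic mean. Two cases illustrate it.

*Varying slopes.* Let $v=(v_s)_s$ be fixed, with half its entries 1 and half $-1$. Up to treatment effects, let $Y_s=\beta_0+\beta_1v_s+\epsilon_s$. The terms $\beta_0,\beta_1,\epsilon_1,\ldots,\epsilon_M$ are uncorrelated, the $\epsilon_s$ have a common variance, and ${\rm var}(\beta_1)=\sigma^2{\rm var}(\epsilon_s)$. The eigenvalues are proportional to $1+M\sigma^2,1,\ldots,1$. Take $L=vv^{\sf T}-MH/(M-1)$.

*Correlated neighbors.* Let the subplots lie on a ring with adjacency matrix $J$, with no covariates, a common mean, and $\Omega^{-1}\propto(1+\varphi^2)I-\varphi J$. Then $\sigma_j^{-2}\propto1+\varphi^2-2\varphi\cos(2\pi j/M)$. Take $L=J-2(1_M1_M^{\sf T}-I)/(M-1)$, which gives a Papadakis-type covariate.

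In both cases, the optimal matrix in the proof of Corollary 2 is a multiple of $L$. Adding the two regressors (4) to the usual covariate terms therefore attains the bound, without knowledge of $\sigma$ or $\varphi$.

**Table 1.** The ratio $V_{\rm eff}/V_{\rm cov}$, computed from (7).

| Case | $M=4$ | $M=8$ | $M=16$ |
|---|---|---|---|
| Slopes, $\sigma^2=1/4$ | 0.90 | 0.86 | 0.83 |
| Slopes, $\sigma^2=1$ | 0.58 | 0.53 | 0.52 |
| Slopes, $\sigma^2=4$ | 0.23 | 0.21 | 0.20 |
| Neighbors, $\varphi=0.5$ | 0.93 | 0.74 | 0.66 |
| Neighbors, $\varphi=0.8$ | 0.90 | 0.61 | 0.39 |

These gains are relative to adjustment by the true conditional means. In the first case, the ratio tends to zero as $\sigma\to\infty$, already for $M=4$.

## 6 Discussion

We determined the efficiency bound for split-plot designs with small whole plots and showed that attaining it generally requires using outcomes as covariates. In practice we suggest regression (5) with a few prespecified swap statistics that reflect varying slopes or spatial position. If factor B may spill over between subplots, the statistics that involve outcomes can have nonzero means and should be omitted.

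Our results are asymptotic, and we have not studied finite-sample performance. The bound assumes bounded outcomes and whole-plot sizes, although Theorem 1 does not. Restricting the assignment separately in every whole plot has an exponentially small acceptance probability and falls outside Theorem 2. The best combination of such a design with swap adjustment remains open.

## References

Abadie, A., Ghadiri, M., Jadbabaie, A. and JafariNodeh, M. (2025). Unbiased regression-adjusted estimation of average treatment effects in randomized controlled trials. arXiv:2511.03236.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Bartlett, M. S. (1978). Nearest neighbour models in the analysis of field experiments. *J. R. Statist. Soc. B* 40, 147–174.

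Brouwer, A. E., Cohen, A. M. and Neumaier, A. (1989). *Distance-Regular Graphs.* Springer.

Chang, H. (2023). Design-based estimation theory for complex experiments. arXiv:2311.06891.

Federer, W. T. and Meredith, M. P. (1992). Covariance analysis for split-plot and split-block designs. *Amer. Statist.* 46, 155–162.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations. I. *Ann. Math. Statist.* 36, 1707–1722.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66, 315–331.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. *J. Amer. Statist. Assoc.* 112, 1759–1769.

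Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. *Ann. Appl. Statist.* 7, 295–318.

Liu, H., Ren, J. and Yang, Y. (2021). Randomization-based joint central limit theorem and efficient covariate adjustment in stratified $2^K$ factorial experiments. arXiv:2103.04050.

Mickey, M. R. (1959). Some finite population unbiased ratio and regression estimators. *J. Amer. Statist. Assoc.* 54, 594–612.

Middleton, J. A. (2018). A unified theory of regression adjustment for design-based inference. arXiv:1803.06011.

Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. *Ann. Statist.* 40, 1263–1282.

Mukerjee, R. and Dasgupta, T. (2022). Causal inference from possibly unbalanced split-plot designs: a randomization-based perspective. *Statist. Sinica* 32, 591–612.

Mukerjee, R. and Sengupta, S. (1989). Optimal estimation of finite population total under a general correlated model. *Biometrika* 76, 789–794.

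Papadakis, J. S. (1937). Méthode statistique pour des expériences sur champ. *Bull. Inst. Amél. Plantes à Salonique* 23.

Park, C. and Kang, H. (2021). A more efficient, doubly robust, nonparametric estimator of treatment effects in multilevel studies. arXiv:2110.07740.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89, 846–866.

Shi, W., Zhao, A. and Liu, H. (2022). Rerandomization and covariate adjustment in split-plot designs. arXiv:2209.12385.

Spiess, J. (2025). Optimal estimation when researcher and social preferences are misaligned. *Econometrica* 93.

Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.

Wu, E. and Gagnon-Bartsch, J. A. (2018). The LOOP estimator: adjusting for covariates in randomized experiments. *Eval. Rev.* 42, 458–488.

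Zhao, A. and Ding, P. (2022). Reconciling design-based and model-based causal inferences for split-plot experiments. *Ann. Statist.* 50, 1170–1192.

Zhao, A., Ding, P., Mukerjee, R. and Dasgupta, T. (2018). Randomization-based causal inference from split-plot designs. *Ann. Statist.* 46, 1876–1903.

# Supplementary Material

## S1 Proofs

We use two elementary bounds. For scalar $F_w(a)$, split $\langle F\rangle_a-\bar EF(a)$ into two parts. The first is the sampling error of the numbers $EF_w(a)$. The second is an average of centered terms that are independent given $(A_w)_w$. The usual variance formulas give

$$E\{\langle F\rangle_a-\bar EF(a)\}^2\le CW^{-1}\bar E\{F(a)^2\}.\tag{S1}$$

If $|F_w(a)|\le1$, Hoeffding's (1963) inequality, which also holds for sampling without replacement, applies to both parts and gives

$${\rm pr}\{|\langle F\rangle_a-\bar EF(a)|>x\}\le4\exp(-W_ax^2/8).\tag{S2}$$

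We also use the identities $h_a^2+1=p_a^{-1}$ and $h_0h_1=-1$.

### S1.1 Proof of Lemma 1

It suffices to treat scalar $F$ along subsequences on which both terms of (1) converge. With $\xi_w=\sum_ah_aEF_w(a)$, the statistic equals

$$W^{-1/2}\sum_wh_{A_w}\xi_w+W^{-1/2}\sum_wp_{A_w}^{-1}\sum_a\mathcal I(A_w=a)\{F_w(a)-EF_w(a)\}.\tag{S3}$$

The first term is a centered simple random sample sum with variance $WS(\xi)/(W-1)$. When the sampling fraction has a limit in $(0,1)$, such a sum is asymptotically normal if $\max_w(\xi_w-\bar\xi)^2/\{WS(\xi)\}\to0$ (Li and Ding, 2017, Theorem 1). The fourth moment assumption gives this if $\lim S(\xi)>0$. Otherwise the term tends to zero in probability.

Given $(A_w)_w$, the second term is a sum of independent centered variables whose fourth moments sum to $o(1)$. By (S1), its conditional variance $\sum_ap_a^{-1}\langle{\rm var}\,F\rangle_a$ converges in probability to the limit of the second term of (1). By Lyapunov's theorem, its conditional characteristic function converges in probability to the corresponding normal one. The first term depends only on $(A_w)_w$, so the two terms have independent normal limits. ∎

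The two terms of (S3) are uncorrelated. Hence the exact covariance of the statistic also converges to $\Sigma$.

### S1.2 Proof of Theorem 1

For later use we allow a ridge parameter, so that $\Gamma_a=(Q_a+\lambda I)^{-1}Q_{aT}$. In this theorem $\lambda=0$. Since $\bar ER(a)=0$, we have $\sum_a\bar EF(a)=\tau$. With $\Xi=\sqrt W\sum_a\{\langle F\rangle_a-\bar EF(a)\}$,

$$\sqrt W(\hat\tau_{\rm S}-\tau)=\Xi-\sum_aG_a(\hat\Gamma_a-\Gamma_a)^{\sf T}\sqrt W\langle R\rangle_a.\tag{S4}$$

Apply (S1) to the entries of $(T,R)$ and their products. This gives $\sqrt W\langle R\rangle_a=O_P(1)$ and $\hat\Gamma_a-\Gamma_a=o_P(1)$, so (S4) equals $\Xi+o_P(1)$.

The population normal equations give $\bar E\{R(a)F(a)^{\sf T}\}=\lambda\Gamma_aG_a^{\sf T}$. The two row blocks of the left side are

$$N_{a,c}=S\{c_w,EF_w(a)\},\qquad N_{a,U}=W^{-1}\sum_w{\rm cov}\{U_w(a),F_w(a)\}.$$

Let $R^{[a]}_w(a')=\mathcal I(a'=a)R_w(a)$. Because $c_w$ is fixed and $EU_w(a)=0$, the two row blocks of $\mathcal C(R^{[a]},F)$ are $h_a\sum_{a'}h_{a'}N_{a',c}$ and $p_a^{-1}N_{a,U}$. Thus

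$$\|\mathcal C(R^{[a]},F)\|\le C\lambda(\|\Gamma_0\|+\|\Gamma_1\|).\tag{S5}$$

By Lemma 1, $\Xi$ and $\sqrt W(\langle R\rangle_0,\langle R\rangle_1)$ therefore converge jointly to independent normal vectors.

By Condition 1(iii), $\sqrt W\hat\tau_{*,x}$ is asymptotically a linear function of the second vector. The limiting acceptance event is symmetric, has positive probability and has a boundary of probability zero. Conditioning on $\mathcal M_*$ thus preserves the limit of $\Xi$, its independence from the second vector, and all $o_P(1)$ terms. This proves the first claim of (i).

For (ii),

$$\sqrt W(\hat\tau-\tau)=\Xi+\sum_a(G_a\Gamma_a^{\sf T}-\Theta_a)\sqrt W\langle R\rangle_a+o_P(1),$$

which gives the convolution. Translating a centered normal vector cannot increase the probability of a symmetric convex set (Anderson, 1955). This gives the peakedness claim.

Finally, $G_a\hat\epsilon_w$ differs from $F_w(a)-\langle F\rangle_a$ by $G_a(\hat\Gamma_a-\Gamma_a)^{\sf T}\{R_w(a)-\langle R\rangle_a\}$, whose sample mean square is $o_P(1)$. By (S1) and the identities for $h_a$,

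$$\begin{aligned}\hat\Sigma_{\rm S}&=\sum_ap_a^{-1}\Big[S\{EF_w(a)\}+W^{-1}\sum_w{\rm cov}\,F_w(a)\Big]+o_P(1)\\&=\mathcal C(F,F)+S\Big\{\sum_aEF_w(a)\Big\}+o_P(1).\end{aligned}\tag{S6}$$

This completes the proof. ∎

### S1.3 Proof of Theorem 2

First consider one whole plot with a fixed layout and potential outcomes $y\in\mathcal Y^{4M}$, where $\mathcal Y$ is finite and contains 0. Let $Z=(A,B)$, where ${\rm pr}(A=a)=p_a$ and $B$ is independent of $A$ and uniform. The observation is $O=(Z,y(A,B))$. The next lemma adapts the representation of Spiess (2025).

**Lemma S1.** *If $E\{n(O)\mid y\}=0$ for all $y\in\mathcal Y^{4M}$, then $n(O)=\gamma h_A+p_A^{-1}U(A)$ for a constant $\gamma$ and swap statistics $U(0),U(1)$.*

*Proof.* The two functions $E(n\mid y,A=a)$ involve disjoint coordinates of $y$, and their weighted sum is zero. They are therefore constants, equal to $\gamma h_a$ for some $\gamma$. Subtract these constants and fix $a$. Expand the remainder as

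$$\sum_{I,\,k}n_{I,k}(B)\prod_{s\in I}\mathcal I\{y_s(aB_s)=k_s\},$$

where $I$ ranges over sets of subplots and $k\in(\mathcal Y\setminus\{0\})^I$.

The products $\prod_{s\in I}\mathcal I\{y_s(ab_s)=k_s\}$, indexed by $(I,b_I,k)$, are linearly independent functions of $y$. The remainder has mean zero for all $y$, so $n_{I,k}$ sums to zero on each set $\{B:B_I=b_I\}$. Each such set is connected by exchanges of two entries outside $I$. Hence $n_{I,k}$ is a linear combination of differences

$$\mathcal I(B=\beta)-\mathcal I(B=\beta')=\pm(B_s-B_t)\mathcal I(B_{-st}=\beta_{-st}),$$

where $\beta$ and $\beta'$ differ by an exchange of some $s,t\notin I$. Multiplying such a difference by a function of the outcomes observed in $I$ gives a swap statistic. ∎

*Proof of Theorem 2.* Fix $\delta\in(0,1)$. The constants $C$ below do not depend on $\delta$.

**Step 1: a finite model.** Partition the space of baseline records into finitely many cells, each with a single layout, diameter at most $\delta$, and a boundary of $P$-probability zero. Let $\pi_k$ be the probability of cell $k$. Round each potential outcome, by at most $\delta$, to a finite grid $\mathcal Y\subset[-1,1]$ containing 0.

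Let $\nu_k$ be the mixture that gives weight $1-\delta$ to the conditional distribution of the rounded array in cell $k$, and weight $\delta$ to the uniform distribution on $\mathcal Y^{4M}$. If $\pi_k=0$, let $\nu_k$ be uniform.

In cell $k$, draw $y\sim\nu_k$ independently of $Z$, and let $\psi(y)=l^{\sf T}\sum_aG_a\mu(a)$. Let $\phi_k$ minimize $E\phi^2$ among functions of $O$ with $E(\phi\mid y)=\psi(y)$ for all $y$. Put $V_k=E(\phi_k-\psi)^2$. One feasible function is $p_A^{-1}l^{\sf T}G_AT(A)$, so Lemma S1 gives

$$\phi_k-\psi=h_A(l^{\sf T}\xi-\gamma_k)+p_A^{-1}\{l^{\sf T}G_Ae(A)-U_k(A)\}.$$

Since $Eh_A^2=1$ and the second term has mean zero given $(y,A)$,

$$V_k=E(l^{\sf T}\xi-\gamma_k)^2+\sum_ap_a^{-1}E\{l^{\sf T}G_ae(a)-U_k(a)\}^2.\tag{S7}$$

Under $P$, the infimum of this expression over functions $\gamma(X)$ and swap statistics is $l^{\sf T}\Sigma_{\rm eff}\,l$. A swap statistic of the cell and the rounded outcomes is a bounded swap statistic of the original data. Rounding changes $\xi$ and $e(a)$ by at most $C\delta$. Discarding the uniform component of $\nu_k$ and using the triangle inequality in $L^2$, we obtain

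$$\sum_k\pi_kV_k\ge(1-\delta)\{(l^{\sf T}\Sigma_{\rm eff}\,l)^{1/2}-C\delta\}_+^2\ge l^{\sf T}\Sigma_{\rm eff}\,l-C\delta.\tag{S8}$$

**Step 2: a least favorable direction.** The minimum-norm solution $\phi_k$ is orthogonal to the kernel of $\phi\mapsto E(\phi\mid y)$. The spaces are finite-dimensional, so $\phi_k$ lies in the range of the adjoint. That is, $\phi_k=E\{f_k(y)\mid O\}$ for some $f_k$. Put

$$\eta_k=f_k-\psi,\qquad\bar\eta_k=E(\eta_k\mid O)=\phi_k-E(\psi\mid O).$$

Then $E\eta_k=0$, and hence $E(\bar\eta_k\mid Z)=0$. Also $E(\psi\eta_k)=E(\phi_k\eta_k)=E(\phi_k\bar\eta_k)$. It follows that

$$E\{{\rm cov}(\psi,\eta_k\mid O)\}=E\bar\eta_k^2,\qquad V_k=E\{{\rm var}(\psi\mid O)\}+E\bar\eta_k^2.\tag{S9}$$

Let $V'$ and $V''$ be the $\pi_k$-weighted sums of the two terms of $V_k$.

**Step 3: the Bayes risk.** Draw $\vartheta$ so that $W^{1/4}\vartheta$ has density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$. The Fisher information of this prior is $10W^{1/2}$. Given $\vartheta$, draw the arrays $Y_w$ independently from $(1+\vartheta\eta_k)\nu_k$, where $k$ is the cell of $X_w$. These are probability distributions for large $W$. The assignment is independent of these draws.

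Let $\bar\psi=W^{-1}\sum_w\psi(Y_w)$. Then $l^{\sf T}\tau=\{E(M)/\bar M\}\bar\psi$. The factor is known and tends to one, so we may take $\bar\psi$ as the target. It is bounded, so by truncation we may also assume that $\hat\tau_l$ is bounded.

Consider the fraction of whole plots that lie in cell $k$ and have $(A_w,B_w)=z$. Its mean tends to $\pi_k\,{\rm pr}(Z=z)$. By (S2), any fixed deviation from the mean has an exponentially small probability. Since ${\rm pr}(\mathcal M)=e^{-o(W)}$, there are $\epsilon_W\to0$ such that all these fractions are within $\epsilon_W$ of their limits, with probability tending to one given $\mathcal M$.

Fix any assignment with this property. There are finitely many pairs $(k,z)$ and $|\vartheta|\le W^{-1/4}$, so the error terms below are uniform over such assignments. Let $m_\vartheta=W^{-1}\sum_wE_\vartheta\{\psi(Y_w)\mid O_w\}$. By conditional independence,

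$$E(\hat\tau_l-\bar\psi)^2=W^{-1}\{V'+o(1)\}+E(\hat\tau_l-m_\vartheta)^2.$$

We bound the last term by the van Trees argument (Gill and Levit, 1995). Let $\dot\ell$ be the derivative in $\vartheta$ of the log joint density of $\vartheta$ and the observations. Each whole plot has likelihood ratio $1+\vartheta\bar\eta_k(O_w)$, so

$$E\dot\ell^2=W\{V''+o(1)\}+10W^{1/2}.$$

Direct differentiation gives $\partial_\vartheta E_\vartheta(\psi\mid O)={\rm cov}(\psi,\eta_k\mid O)/(1+\vartheta\bar\eta_k)^2$, with the covariance taken under $\nu_k$. The prior density vanishes at its endpoints. Integration by parts and (S9) therefore give

$$E\{(\hat\tau_l-m_\vartheta)\dot\ell\}=E(\partial_\vartheta m_\vartheta)=V''+o(1).$$

By the Cauchy–Schwarz inequality, $WE(\hat\tau_l-m_\vartheta)^2\ge V''-o(1)$, which is trivial if $V''=0$. Averaging over the assignments in $\mathcal M$ shows that $W$ times the Bayes risk is at least $\sum_k\pi_kV_k-o(1)$.

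**Step 4: return to fixed populations.** Give the space of $(X,Y)$ the maximum metric within a layout, and distance 2 between layouts. This space is compact, so the associated Wasserstein distance metrizes weak convergence.

By Hoeffding's inequality, outside an event of exponentially small prior probability, the empirical distribution of the pairs (cell, array) is within $\delta$ of $(\pi_k\nu_k)_k$ in total variation. In that case $P_W$ is within distance $C\delta$ of $P$. The loss is bounded, so the exceptional event contributes $o(W^{-1})$ to the Bayes risk.

By (S8), for all large $W$, some fixed population within distance $C\delta$ of $P$ therefore satisfies

$$WE\{(\hat\tau_l-l^{\sf T}\tau)^2\mid\mathcal M\}\ge l^{\sf T}\Sigma_{\rm eff}\,l-C\delta.$$

Choose increasing integers $W^{(j)}$ beyond which this holds with $\delta=1/j$, and use the corresponding populations for $W^{(j)}\le W<W^{(j+1)}$. This sequence has limit $P$ and satisfies the claimed bound. ∎

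### S1.4 Proof of Corollary 1

Repeat the preceding proof with arrays that contain a separate outcome vector for each value of $Z$. The functions $n(z,y(z))$ now involve disjoint coordinates for different $z$. If their weighted sum vanishes identically, each is constant.

Thus $U_k(a)$ in (S7) is a function of $B$ alone. The infimum of (S7) under $P$, over functions $\gamma(X)$ and functions $U(a)$ of $(X,B)$, is $l^{\sf T}\Sigma_{\rm cov}\,l$. So (S8) holds with $\Sigma_{\rm cov}$. Steps 2–4 are unchanged. ∎

### S1.5 Proof of Theorem 3

We use the notation of Section S1.2 with $\lambda>0$.

**Step 1: linearization.** The suprema of the coordinates of $R_w(a)$ are square-summable, uniformly in $K$ and $W$. The same holds for $RR^{\sf T}$ and $RT^{\sf T}$. Apply (S2) to each coordinate, and then Minkowski's inequality to the sum of squares. This shows that $\|\langle R\rangle_a\|$, $\|\hat Q_a-Q_a\|$ and $\|\hat Q_{aT}-Q_{aT}\|$ all have $L^4$ norm $O(W^{-1/2})$.

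The matrix $\Gamma_a$ minimizes $\bar E\|T(a)-\Gamma^{\sf T}R(a)\|^2+\lambda\|\Gamma\|^2$. Comparison with $\Gamma=0$ gives $\|\Gamma_a\|\le C\lambda^{-1/2}$ and $\bar E\|F(a)\|^2\le C$. Hence $\bar E\|F(a)\|^4\le C/\lambda=o(W)$. Moreover,

$$\hat\Gamma_a-\Gamma_a=(\hat Q_a+\lambda I)^{-1}\{\hat Q_{aT}-Q_{aT}-(\hat Q_a-Q_a)\Gamma_a\}$$

has $L^4$ norm $O(\lambda^{-3/2}W^{-1/2})=o(1)$. By (S4), $\sqrt W(\hat\tau_{\rm E}-\tau)-\Xi\to0$ in $L^2$.

**Step 2: limits.** Given any subsequence, pass to a further one along which $\mathcal C(F,F)\to\Sigma$ and $S\{\sum_aEF_w(a)\}\to\Delta$. By (3), $R_w^0$ is a linear function, with convergent coefficients, of a fixed finite set of coordinates of $R_w(a)$. Apply Lemma 1 to $F$ together with these coordinates.

The right side of (S5) is $O(\lambda^{1/2})$. As in Section S1.2, $\Xi\rightsquigarrow\mathcal N(0,\Sigma)$ both unconditionally and given $\mathcal M_*$, and (S6) holds for $\hat\Sigma_{\rm E}$. The unconditional covariance of $\Xi$ also tends to $\Sigma$, so $\|\Xi\|^2$ is uniformly integrable. Since ${\rm pr}(\mathcal M_*)$ has a positive limit,

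$$WE[\{l^{\sf T}(\hat\tau_{\rm E}-\tau)\}^2\mid\mathcal M_*]\to l^{\sf T}\Sigma\, l.$$

**Step 3: comparison with the bound.** The matrix $Q_a$ is block diagonal because $EU_w(a)=0$, and its first block $S(c)$ does not depend on $a$. Ridge coefficients are linear in the response. Hence $l^{\sf T}\sum_ah_aEF_w(a)$ is the ridge residual of $l^{\sf T}\xi_w$ on $c_w-\bar c$, where $\xi_w=\sum_ah_aG_a\mu_w(a)$.

For any fixed $\gamma$ with finitely many nonzero entries and all large $W$, the first term of $l^{\sf T}\mathcal C(F,F)l$ is therefore at most

$$S(l^{\sf T}\xi_w-\gamma^{\sf T}c_w)+\lambda\|\gamma\|^2\longrightarrow{\rm var}\{l^{\sf T}\xi-\gamma^{\sf T}c(X)\}.$$

In the same way, $W^{-1}\sum_w{\rm var}\{l^{\sf T}F_w(a)\}$ is at most

$$\bar E[\{l^{\sf T}G_ae(a)-\gamma^{\sf T}U(a)\}^2]+\lambda\|\gamma\|^2\longrightarrow E[\{l^{\sf T}G_ae(a)-\gamma^{\sf T}U(a)\}^2].$$

Both limits follow from weak convergence, because the integrands are bounded and continuous.

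Polynomials are dense in $L^2$ of every finite Borel measure on a cube. The two lists of regressors thus span dense subspaces of $L^2(X)$ and $\mathcal S_a$. Taking the infimum over $\gamma$ separately in each term gives $l^{\sf T}\Sigma\, l\le l^{\sf T}\Sigma_{\rm eff}\,l$. The first comparison, with 1 in place of $h_a$, gives the bound on $\Delta$. Since the original subsequence was arbitrary, the bound on the upper limit of the risk follows. ∎

### S1.6 Proof of Theorem 4

In this proof, $(\cdot,\cdot)$ and $\|\cdot\|$ are the inner product and norm of $L^2(X,Y,B)$. Put

$$f=l^{\sf T}G_a[e(a)-E\{e(a)\mid X,B\}]=\sum_s(B_s-q)u_s,\qquad r=f-\Pi_af.$$

Then $V_{\rm cov}=\|f\|^2$ and $V_{\rm eff}=\|r\|^2$. Rescale so that $\|f\|=1$.

Let $\sigma_{st}$ exchange $B_s$ and $B_t$ with $(X,Y)$ held fixed. Then $\nabla_{st}=(I-\sigma_{st})/2$ is an orthogonal projection. Let $\mathcal F_{st}$ be generated by $(X,B_{-st},Y_{-st}(a,B))$. Let $\Pi_{st}$ project on the square-integrable variables of the form $B_s-B_t$ times an $\mathcal F_{st}$-measurable factor. These lie in the range of $\nabla_{st}$, so $\Pi_{st}\le\nabla_{st}$. Both operators are taken to be zero on $\{M<t\}$, and both commute with multiplication by functions of $M$. Hence

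$$0\le\mathcal A:=\frac2M\sum_{s<t}\Pi_{st}\le\mathcal L:=\frac2M\sum_{s<t}\nabla_{st},\qquad\ker\mathcal A=\mathcal S_a^\perp.$$

For fixed $(X,Y)$, $M\mathcal L$ is the Laplacian of the Johnson graph on the $M_1$-element subsets of the subplots. Its eigenvalues are $k(M+1-k)$ for $0\le k\le\min(M_0,M_1)$ (Brouwer, Cohen and Neumaier, 1989, Section 9.1). Thus $\mathcal L\le\kappa I$.

We have $\nabla_{st}f=(B_s-B_t)(u_s-u_t)/2$, so $\mathcal Lf=f$ by (3). Since $M_1$ is fixed given $X$, the variable $(B_s-B_t)^2$ is $\mathcal F_{st}$-measurable. It follows that

$$\Pi_{st}f=\Pi_{st}\nabla_{st}f=(B_s-B_t)\hat u_{st}/2,\qquad(f,\mathcal Af)=\rho.\tag{S10}$$

Therefore $\rho=0$ exactly when $f\perp\mathcal S_a$, which is equivalent to $V_{\rm eff}=V_{\rm cov}$.

Next let $x=\|r\|^2=(f,r)$, and assume $x>0$, since otherwise both inequalities are trivial. The vector $r-xf$ is orthogonal to the eigenvector $f$ of $\mathcal L$ and has squared norm $x(1-x)$. Hence $(r,\mathcal Lr)\le x^2+\kappa x(1-x)$. Since $\mathcal Ar=0$, for every real $\theta$,

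$$\rho=(f-\theta r,\mathcal A(f-\theta r))\le(f-\theta r,\mathcal L(f-\theta r))\le1-2\theta x+\theta^2\{x^2+\kappa x(1-x)\}.$$

Minimizing over $\theta$ gives $1-\rho\ge x/\{x+\kappa(1-x)\}$. This rearranges to the first inequality.

Under conditional additivity, $\mathcal F_{st}$ is generated by $(X,B_{-st},Y_{-st}(a0))$. Since $B$ is independent of $Y$ given $X$, $\hat u_{st}$ does not depend on $B$. Thus $\mathcal Af=M^{-1}\sum_{s<t}(B_s-B_t)\hat u_{st}$ belongs to $\mathcal S_a$ and is centered and linear in $B$.

By (3), $r'=f-\mathcal Af$ satisfies $\mathcal Lr'=r'$. The Cauchy–Schwarz inequality for the nonnegative operator $\mathcal L-\mathcal A$ gives

$$\|r'\|^2=(r',(\mathcal L-\mathcal A)f)\le(r',\mathcal Lr')^{1/2}(f,(\mathcal L-\mathcal A)f)^{1/2}=\|r'\|(1-\rho)^{1/2}.$$

Hence $\|r\|^2\le\|r'\|^2\le1-\rho$. ∎

### S1.7 Proof of Corollary 2

Work conditionally on $X$. Let $\varepsilon$ be the centered vector $(Y_s(a0))_s$ and let $g=\alpha(g_1/M_1-g_0/M_0)$. Without the rescaling of Section S1.6, we have $f=gB^{\sf T}H\varepsilon$ and $g^2{\rm cov}(B)=\omega H$. This gives the formula for $V_{\rm cov}$.

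By the Schur product theorem, $H\circ\Omega^{-1}$ is at least a positive multiple of $H\circ I$, so it is invertible. Define

$$\theta=(1-M^{-1})(H\circ\Omega^{-1})^{-1}1_M,\qquad D=H\,{\rm diag}(\theta)\,\Omega^{-1},\qquad L=H-D.$$

The diagonal of $D$ is $(H\circ\Omega^{-1})\theta=(1-M^{-1})1_M$. Thus $L$ has zero diagonal and zero column sums. By conditional additivity, $\varepsilon_k$ is a function of $X$, $B_k$ and the observed outcome of subplot $k$. Hence $gB^{\sf T}L\varepsilon$ is a swap statistic, being a combination of terms $(B_s-B_t)\varepsilon_k$ with $k\ne s,t$.

For such indices,

$${\rm cov}\{(D\varepsilon)_s-(D\varepsilon)_t,\varepsilon_k\}=(H_{sk}-H_{tk})\theta_k=0.\tag{S11}$$

The two terms of $f=gB^{\sf T}L\varepsilon+gB^{\sf T}D\varepsilon$ are therefore orthogonal given $X$. In particular, both are square-integrable unconditionally. Truncation to the sets $\{\|L\|\le n\}$ then shows that the first lies in $\mathcal S_a$. The second has conditional second moment

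$$\omega\,{\rm tr}(D\Omega D^{\sf T})=\omega\,\theta^{\sf T}(H\circ\Omega^{-1})\theta=\omega(1-M^{-1})^2\,1_M^{\sf T}(H\circ\Omega^{-1})^{-1}1_M.$$

This proves both inequalities in (6).

Elliptical distributions have linear conditional expectations. In that case (S11) implies $E\{(D\varepsilon)_s-(D\varepsilon)_t\mid X,\varepsilon_{-st}\}=0$. The calculation in (S10) then shows that $gB^{\sf T}D\varepsilon$ is orthogonal to $\mathcal S_a$, so the first inequality is an equality.

The gap in the second inequality is $E\{\omega\,{\rm tr}(L\Omega L^{\sf T})\}$. It vanishes exactly when $L=0$ almost surely on $\{\omega>0\}$. If $L=0$, then $H\{\Omega-{\rm diag}(\theta)\}=0$. The symmetric matrix $\Omega-{\rm diag}(\theta)$ then has constant columns, so it is a multiple of $1_M1_M^{\sf T}$.

Conversely, if the off-diagonal entries of $\Omega$ are equal, then $H=H\,{\rm diag}(\theta')\,\Omega^{-1}$ for some $\theta'$. Comparing diagonals gives $\theta'=\theta$, and hence $L=0$. ∎
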